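\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newtheorem{lem}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Adv}{\operatorname{Adv}}
\newcommand{\supp}{\operatorname{supp}}

\title{Statistical and Computational Thresholds for\\ Selection with Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how strong the signal must be for the oracle property to be attainable in linear regression when the support is a union of overlapping groups. Suppose there are $M$ groups of at most $B$ predictors, and that each group keeps $D$ predictors outside any small union of the others. Let $\mu$ be the smallest nonzero coefficient, measured in standard errors. Our results are of two kinds. (1) Exhaustive search succeeds when $\mu$ is of order $(\log M/D)^{1/4}$, exactly as for disjoint groups of size $D$. An adaptive overlapping grouped lasso with new weights succeeds in polynomial time when $\mu$ is of order $\log(B/D)/\sqrt{\log B}$. (2) If Goldreich's function is one-way at every polynomial stretch, then the second rate is optimal among all polynomial time procedures, even for an orthonormal design and bounded overlap. Its leading constant is exactly one when $B/D\to\infty$ and $B/D=B^{o(1)}$. Below the threshold, no efficient procedure identifies the active groups better than guessing. The gap already occurs for uniformly random groups. Overlap therefore preserves the polynomial benefit of group sparsity for selection, but reduces it to a polylogarithmic one for efficient methods.
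\end{abstract}

\section{Introduction}

Consider the regression model $\y=\X\beta^0+\epsilon$ with $n$ observations and $p$ predictors. Suppose that the predictors come with a collection of groups, and that the support of $\beta^0$ is a union of a few of them. An estimator has the {\em oracle property} if, with probability tending to one, it finds this support and behaves like least squares restricted to it \citep{zou}. Groups help because coefficients that are individually far below the noise level can be selected together.

This benefit is well understood for disjoint groups, the setting of the grouped lasso of \citet{yuanlin}; see \citet{huangzhang} and \citet{lounici}. With $M$ disjoint groups of size $B\ge\log M$, exact selection is possible once every nonzero coefficient is of order $(\log M/B)^{1/4}$ standard errors \citep{butucea}. Without groups, order $\sqrt{\log p}$ is needed. The sample size thus drops by a factor polynomial in $B$.

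\citet{jacob} extended the grouped lasso to overlapping groups, and \citet{obozinski} gave conditions for consistent selection. \citet{percival} asked how the number and complexity of the groups affect this procedure. He introduced an adaptive version aimed at the oracle property, and concluded that overly complex collections should be avoided. These selection results hold $p$ and $\beta^0$ fixed as $n$ grows. Every coefficient is then eventually visible by itself, so they cannot tell whether overlapping groups help selection at all.

For estimation, overlap is not a serious obstacle: greedy methods attain the rates for disjoint groups up to logarithmic factors \citep{hzm,jain}. On the negative side, projecting a vector onto unions of a given number of groups is NP-hard \citep{baldassarre}. This is a worst-case statement, and it does not apply to data drawn from the model. Gaps between statistical and efficient procedures are known for sparse principal components \citep{berthet}, for submatrix detection \citep{mawu}, and for regression with ill-conditioned designs \citep{zwj}. We know of no earlier result of this kind for selection with overlapping groups.

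Our goal is to find the price of overlap for the oracle property, over all procedures and over all efficient procedures. Let $D$ be the number of predictors that each group keeps outside any small union of the others, and let $\mu$ be the smallest nonzero coefficient in standard errors. We prove the following.
\begin{enumerate}
\item Statistically, overlap matters only through $D$. For $D\ge\log M$, the threshold is $\mu\asymp(\log M/D)^{1/4}$.
\item An adaptive overlapping grouped lasso with new weights has the oracle property at
\[
\mu\asymp\frac{\log(B/D)}{\sqrt{\log B}} .
\]
It runs in polynomial time, allows nested groups, and needs no uniqueness of decompositions.
\item Under a standard cryptographic assumption, no polynomial time procedure improves on this rate. When $B/D\to\infty$ and $B/D=B^{o(1)}$, none improves on its constant. The gap is not confined to contrived collections: it occurs when each predictor joins a fixed number of groups chosen at random.
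\end{enumerate}

Several of our tools come from elsewhere. Estimating a proportion of zero means with a band-limited kernel goes back to \citet{jin}. A rate of the same form as ours appears in the sparsity testing problem of \citet{carpentier}. The kernel we use is the extremal function of \citet{maas}, and lower bounds by matching Gaussian mixtures go back at least to \citet{lepski}. Our reduction treats selection as learning a disjunction under label noise of varying rate. Statistical query lower bounds for such problems were given by \citet{chen} and \citet{diakonikolas}, and Goldreich's function was used as a source of hardness for learning by \citet{daniely}.

Sections~\ref{sec:notation} and~\ref{sec:method} set up the problem and the procedure. Section~\ref{sec:finite} gives finite sample bounds, and Section~\ref{sec:asym} gives the computational lower bounds and the resulting threshold. All proofs are in the appendix.

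\section{Notation}
\label{sec:notation}

We assume that $\epsilon\sim N(0,\sigma^2I_n)$ with $\sigma$ known, and that the smallest eigenvalue $\rho_X$ of $\X^T\X/n$ is positive. Let $\beta^{OLS}$ be the least squares estimate. Draw an independent $\zeta\sim N(0,I_p-n\rho_X(\X^T\X)^{-1})$, and put $z=\sqrt{n\rho_X}\,\beta^{OLS}/\sigma+\zeta$. Then
\begin{align}
\label{seq}
z=\theta+\xi,\qquad \theta=\frac{\sqrt{n\rho_X}}{\sigma}\,\beta^0,\qquad \xi\sim N(0,I_p).
\end{align}
Our upper bounds use only $z$, so they hold for every such design. Our lower bounds are for orthonormal designs, $\X^T\X=nI_p$. In that case $\zeta=0$ and $z$ is sufficient.

Let $\G$ be a collection of $M\ge2$ groups $g\subseteq\{1,\dots,p\}$ that cover all the predictors, with $|g|\le B$. As in \citet{percival}, $\G_{\rm overlap}$ is the largest number of groups containing any one predictor. For $J\subseteq\G$, write $U(J)=\bigcup_{g\in J}g$. For $1\le s<M$ and $\mu>0$, the parameter space is
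\begin{align}
\Theta(\G,s,\mu)=\bigl\{\theta:\ \supp(\theta)=U(J)\text{ with }1\le|J|\le s,\ \ |\theta_i|\ge\mu\text{ on }\supp(\theta)\bigr\}.
\end{align}
Note that $\mu^2$ is proportional to the sample size. The {\em active} groups are $J(\theta)=\{g\in\G:g\subseteq\supp(\theta)\}$. A {\em selector} is a possibly randomized rule $\widehat J$ that returns a subset of $\G$. We write $\varphi$ for the standard normal density.

As an example, let the predictors be the pairwise interactions of $M$ factors, and let $g_v$ contain the interactions involving factor $v$. Then $B=M-1$ and $\G_{\rm overlap}=2$. No group has a predictor of its own. Even so, each group has $M-1-t$ predictors outside the union of any $t$ others.

\section{Adaptive Overlapping Grouped Lasso}
\label{sec:method}

Given weights $\lambda_g\ge0$, the adaptive overlapping grouped lasso of \citet{percival} is
\begin{align}
\label{adopt}
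\widehat\beta=\operatorname*{argmin}_{\beta\in\mathbb{R}^p}\Bigl(\frac1n\|\y-\X\beta\|^2+2\min_{\{v_g\}}\sum_{g\in\G}\lambda_g\|v_g\|\Bigr),
\end{align}
where the inner minimum is over decompositions $\beta=\sum_gv_g$ with $\supp(v_g)\subseteq g$.

Any selector defines weights: put $\lambda_g=0$ for $g\in\widehat J$, and $\lambda_g=\|\X_g\|_{\rm op}\|\y\|/n$ otherwise. The residual $r$ of least squares on $U(\widehat J)$ satisfies $\|\X_g^Tr\|/n\le\lambda_g$ for every $g$, so this least squares fit is the solution of~\eqref{adopt}. On the event $\widehat J=J(\theta)$, the estimator therefore equals the oracle least squares estimator. Conversely, $J(\theta)$ can be read off from any estimator with the correct support. Thus the oracle property is attainable exactly when $J(\theta)$ can be selected, and all of the work lies in the weights.

The usual adaptive weights measure how much signal a group carries. With overlap, an inactive group can carry a great deal of signal through the active groups that it meets. We ask instead whether the group contains any zeros. Let $T=\log(8B/D)/\mu$, and define
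\begin{align}
\label{kernel}
\Psi(t)=\cos\bigl(T\sqrt{t^2-\mu^2}\bigr),\qquad \psi(x)=\E\,\Psi(x+\mathrm{i}\eta),\quad \eta\sim N(0,1).
\end{align}
The function $\Psi$ is entire. It lies in $[-1,1]$ at real $t$ with $|t|\ge\mu$, while $\Psi(0)=\cosh(\mu T)$ is large. The real function $\psi$ gives an unbiased estimate $\psi(z_i)$ of $\Psi(\theta_i)$. We use two selectors, the first for weak signals and the second for strong ones:
\begin{align}
\widehat J_1=\Bigl\{g:\ \sum_{i\in g}\psi(z_i)\le2B\Bigr\},\qquad
\widehat J_2=\Bigl\{g:\ \#\{i\in g:|z_i|\le1\}\le D/3\Bigr\}.
\end{align}
Both examine one group at a time, and $\psi$ is a one dimensional integral. For comparison we also use exhaustive search:
\begin{align}
\widehat J_0\in\operatorname*{argmax}_{|J|\le s}\sum_{i\in U(J)}w(z_i),\qquad w(x)=\tfrac12\log\bigl(e^{-\mu^2/2}\cosh(\mu x)\bigr).
\end{align}

\section{Finite Sample Bounds}
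\label{sec:finite}

Two candidate supports that differ in only a few predictors cannot be told apart when $\mu$ is small. We therefore need a separation condition.

\begin{asm}
\label{sep}
Every group has at least $D\geq1$ predictors outside the union of any $3s/2$ or fewer other groups.
\end{asm}

This is a quantitative form of the cover-free property from group testing \citep{kautz}. It does not bound $\G_{\rm overlap}$, and it does not require any predictor to belong to just one group. Our first result identifies the statistical threshold.

\begin{thm}
\label{thm:stat}
There is a universal constant $C_0$ with the following property. Let Assumption~\ref{sep} hold, let $0<\delta<1$, and suppose
\begin{align}
D\min(\mu^2,\mu^4)\ge C_0\log(2M/\delta).
\end{align}
Then $\Prob(\widehat J_0\ne J(\theta))\le\delta$ for every $\theta\in\Theta(\G,s,\mu)$. Conversely, for all $M$, $s$ and $D\le B$, there is a collection satisfying Assumption~\ref{sep} on which every selector has worst-case error probability at least
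\begin{align}
1-\frac{\frac12D\min(\mu^2,\mu^4)+\log2}{\log M}.
\end{align}
\end{thm}

The next result covers the efficient selectors.

\begin{thm}
\label{thm:poly}
Let $\theta\in\Theta(\G,s,\mu)$, and suppose that every inactive group has at least $D$ predictors outside $\supp(\theta)$. This holds under Assumption~\ref{sep}. With $T=\log(8B/D)/\mu$,
\begin{align}
\label{bound1}
\Prob(\widehat J_1\ne J(\theta))\le M\exp\Bigl(-\frac{B\,e^{-T^2-\mu^2}}{2e(1+T^2)}\Bigr).
\end{align}
If $\mu\ge1+\sqrt{2\log(8B/D)}$, then
\begin{align}
\label{bound2}
\Prob(\widehat J_2\ne J(\theta))\le Me^{-D/12}.
\end{align}
\end{thm}

The proofs are in Appendix~\ref{app:finite}. Some comments follow.
\begin{enumerate}
\item {\em Statistically, overlap acts only through $D$.} The threshold in Theorem~\ref{thm:stat} is the one for disjoint groups of size $D$. It involves none of $s$, $B$ and $\G_{\rm overlap}$.

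\item {\em The efficient procedure needs a much stronger signal.} The bound~\eqref{bound1} is useful once $T^2+\mu^2$ is a little below $\log B$. When $D$ is a constant fraction of $B$, this means $\mu\gtrsim1/\sqrt{\log B}$. Coefficients far below the noise level can still be selected. However, the groups must have size exponential in $1/\mu^2$, whereas size $\mu^{-4}\log M$ suffices for exhaustive search.

\item {\em Nesting and non-uniqueness do no harm.} Theorem~\ref{thm:poly} involves only the true support, so it applies to nested groups and to targets with many decompositions. The asymptotic analysis of \citet{percival} excludes these. Also, $\widehat J_1$ does not use $s$, and it can be run with any lower bound on the signal. In particular, it can be run with the smallest $\mu$ for which~\eqref{bound1} is acceptable.

\item {\em The statistical rate is attainable efficiently if all unions are separated.} This stronger condition is met, for instance, by sliding windows with stride $D$ whose length is a multiple of $D$. We record the result next.
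\end{enumerate}

\begin{prop}
\label{prop:back}
Suppose that for every union $U$ of groups and every $g\not\subseteq U$, we have $|g\setminus U|\ge D$. If $D\min(\mu^2,\mu^4)\ge C_0\log(p/\delta)$, then a polynomial time selector errs with probability at most $\delta$ on $\Theta(\G,s,\mu)$.
\end{prop}

\section{Asymptotic Results}
\label{sec:asym}

We now let the groups grow, and show that under Assumption~\ref{sep} the distance between Theorems~\ref{thm:stat} and~\ref{thm:poly} cannot be closed. A {\em polynomial time selector} receives the list of groups, the numbers $s,B,D,\mu$, and $z$, with real numbers rounded to polynomially many digits. It runs in time polynomial in the length of this input. We measure its quality by
\begin{align}
\Adv(\G)=\inf_{\theta\in\Theta(\G,s,\mu)}\E\left[\frac{|\widehat J\cap J(\theta)|}{|J(\theta)|}-\frac{|\widehat J\setminus J(\theta)|}{M-|J(\theta)|}\right],
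\end{align}
with $0/0=0$. This is the true positive rate minus the false positive rate, and random guessing makes it zero. A selector that is exactly right with probability at least $2/3$ has $\Adv(\G)\ge1/3$.

If ${\rm P}={\rm NP}$, then $\widehat J_0$ can be computed in polynomial time, so a lower bound needs a complexity assumption. We use the function of \citet{goldreich}. Fix a predicate $P:\{0,1\}^d\to\{0,1\}$, and draw $x$ uniformly from $\{0,1\}^N$. A {\em sample} consists of a uniformly random tuple $(v_1,\dots,v_d)$ of distinct indices, together with the bit $P(x_{v_1},\dots,x_{v_d})$.

\begin{asm}
\label{owf}
For every integer $r\ge2$ there is a predicate $P$ with the following property. Given $N^r$ independent samples, any family of circuits of size polynomial in $N$ finds a string consistent with all of them with probability tending to zero.
\end{asm}

This assumption is standard in cryptography \citep{applebaum}. It is implied by the corresponding pseudorandomness assumption, a form of which is used by \citet{daniely}. It is supported by unconditional lower bounds against statistical algorithms \citep{fpv} and against linear and algebraic attacks \citep{lovett}.

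Write $\ell=\log B$ and $L=\log(B/D)$. The following is our main result.

\begin{thm}
\label{thm:hard}
Let Assumption~\ref{owf} hold, and fix $0<\varepsilon<1$. There are constants $k$ and $K$ with the following property. Let $B\to\infty$, and let $D$ and $\mu$ vary with $B$ so that $B^\varepsilon\le D\le B/K$ and
\begin{align}
\label{hardcond}
L\ \ge\ (1+\varepsilon)\min\Bigl\{\mu\sqrt{\ell+\mu^2/2},\ \ \frac{\ell}{2}+\frac{\mu^2}{4}\Bigr\}.
\end{align}
Then every polynomial time selector satisfies
\begin{align}
\limsup_{B\to\infty}\ \min_{\G,\,s}\ \Adv(\G)\le0.
\end{align}
The minimum is over pairs $(\G,s)$ that satisfy Assumption~\ref{sep}, with groups of size at most $B$, $M\le B^\varepsilon$ and $\G_{\rm overlap}\le k$.
\end{thm}

Together with Theorem~\ref{thm:poly}, this locates the computational threshold.

\begin{cor}
\label{cor}
Fix $0<\varepsilon<1$, and let $B\to\infty$ with $D\ge B^\varepsilon$ and $B/D\to\infty$. Consider all collections of at most $B$ groups, of size at most $B$, that satisfy Assumption~\ref{sep}. Put
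\begin{align}
\mu_c=\frac{\log(B/D)}{\sqrt{\log B}} .
\end{align}
\begin{enumerate}
\item[(i)] If $\mu\ge2.1\,\mu_c$, then the estimator~\eqref{adopt}, with weights computable in polynomial time, equals the oracle least squares estimator with probability tending to one, uniformly over the class.
\item[(ii)] If $\mu\le0.8\,\mu_c$ and Assumption~\ref{owf} holds, then no polynomial time estimator finds the support with probability at least $2/3$ throughout the class.
\end{enumerate}
If in addition $B/D=B^{o(1)}$, then $2.1$ and $0.8$ may be replaced by $1+\varepsilon$ and $1-\varepsilon$.
\end{cor}

The collections in Theorem~\ref{thm:hard} are constructed for the purpose. Our last result shows that a typical collection has a gap of the same kind.

\begin{thm}
\label{thm:random}
Let Assumption~\ref{owf} hold, and fix an integer $m\ge2$. There are an integer $k$ and constants $c_1,C_1>0$ with the following property. Let each of $p=M^{m+1}$ predictors independently join $k$ of $M$ groups chosen uniformly at random. Let $s=\lfloor0.6M\rfloor$ and $M\to\infty$.
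\begin{enumerate}
\item[(i)] If $\mu\ge C_1(M\log M/p)^{1/4}$, then the worst-case error probability of exhaustive search tends to zero in probability.
\item[(ii)] If $\mu\ge C_1/\sqrt{\log p}$, then the same holds for a polynomial time selector.
\item[(iii)] If $\mu\le c_1/\sqrt{\log p}$, then every polynomial time selector has $\limsup\E\Adv(\G)\le0$.
\end{enumerate}
\end{thm}

The proofs are in Appendix~\ref{app:asym}. We comment on these results in turn.
\begin{enumerate}
\item {\em A polynomial benefit becomes a polylogarithmic one.} In Theorem~\ref{thm:random} the groups have size $B\asymp p/M$. In units of $\sigma^2/\min_{\beta^0_i\neq0}(\beta_i^0)^2$, a sample size of order $\log p$ suffices when the groups are ignored. Exhaustive search lowers this to $\sqrt{\log M/B}$. The best efficient procedure lowers it only to $1/\log B$.

\item {\em Testing one group at a time is optimal.} Exhaustive search uses the other active groups to locate the zeros inside an inactive group. The selector $\widehat J_1$ makes no such attempt. When $B/D\to\infty$ and $B/D=B^{o(1)}$, Corollary~\ref{cor} shows that no efficient way of sharing information between groups gains even a constant factor in the worst case. This covers greedy methods, message passing, and~\eqref{adopt} with any efficiently computed weights.

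\item {\em With heavy overlap, the groups are almost useless to efficient methods.} Take $D=\lceil B^\varepsilon\rceil$ with $\varepsilon$ small. The second term in~\eqref{hardcond} gives hardness up to $\mu=(1-O(\varepsilon))\sqrt{2\log p}$, and the proof uses only coefficients equal to $\pm\mu$. Thresholding single coordinates succeeds at $\mu=2\sqrt{2\log p}$. Exhaustive search succeeds when $\mu$ is a negative power of $p$.

\item {\em The difficulty comes from the overlap alone.} The design is orthonormal, the groups are listed explicitly, and $\G_{\rm overlap}$ stays bounded. Adding polynomially many disjoint inactive groups makes the target sparse, and exact selection remains hard.
\end{enumerate}

The idea of the reduction is as follows. The variables of Goldreich's function become groups, and its samples become predictors. One value of the output bit proves that the predictor is in an active group, and we give such predictors signal. The other value is ambiguous, and we give those predictors pure noise. This wrongly places some zeros inside the support. The key step shows that a fraction $1/\cosh(\mu T)$ of zeros can be imitated by coefficients of size at least $\mu$, with chi-squared error about $e^{-T^2}$. The same quantity $\cosh(\mu T)$ governs the kernel~\eqref{kernel}, which is why the constants match.

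\section{Discussion and Conclusions}

We asked what overlap costs when the aim is the oracle property. Statistically, it replaces the group size $B$ by the separation $D$, and does nothing else. Computationally, under Assumption~\ref{owf}, it raises the required signal from $(\log M/D)^{1/4}$ to $\log(B/D)/\sqrt{\log B}$. This supports the warning of \citet{percival} about complex collections, but gives a different reason for it. Nesting and non-unique decompositions can be handled by better weights. The remaining obstacle applies to every efficient method.

Our results have limits. The lower bounds of Section~\ref{sec:asym} are conditional on Assumption~\ref{owf}. When $B/D$ is a fixed power of $B$, we determine the threshold only up to the constants in Corollary~\ref{cor}. The overlap $k$ in the hard collections is an unspecified constant, and we do not know whether there is a gap when $\G_{\rm overlap}=2$. Finally, the upper bounds need a design of full column rank and a known noise level.

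\appendix
\section{Proofs}

\subsection{Finite Sample Results}
\label{app:finite}

\subsubsection{Auxiliary Lemmas}

In the two lemmas below, $\xi$ is a scalar standard normal variable.

\begin{lem}
\label{lem:score}
Let $I(\mu)=-\log\E e^{w(\xi)}$. Then $\E e^{-w(t+\xi)}\le e^{-I(\mu)}$ for all $|t|\ge\mu$. Moreover, $I(\mu)\ge c_0\min(\mu^2,\mu^4)$ for a universal $c_0>0$.
\end{lem}

\begin{proof}
The function $e^{2w}$ is the likelihood ratio of $Q=\frac12N(\mu,1)+\frac12N(-\mu,1)$ to $N(0,1)$. Since $w$ is even, $\E e^{-w(\mu+\xi)}=\int e^{-w}dQ=\E e^{w(\xi)}$. Also, $w(x)$ increases with $|x|$, and $|t+\xi|$ increases stochastically with $|t|$. This gives the first claim.

The number $e^{-I(\mu)}$ is the Hellinger affinity of $Q$ and $N(0,1)$. Hence $I(\mu)\ge\frac12{\rm TV}^2$, where ${\rm TV}$ is their total variation distance. Comparing the means of $\cos x$ gives ${\rm TV}\ge\frac12e^{-1/2}(1-\cos\mu)$, which settles $\mu\le1$. For large $\mu$ we use
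\[
e^{-I(\mu)}\le e^{-\mu^2/4}\E e^{\mu|\xi|/2}\le2e^{-\mu^2/8}.
\]
On the remaining compact range, $I$ is continuous and positive.
\end{proof}

\begin{lem}
\label{lem:kernel}
The function $\psi$ in~\eqref{kernel} is real, and $\E\psi(t+\xi)=\Psi(t)$ for all real $t$. Moreover, $\psi^2\le V:=(1+T^2)e^{1+T^2+\mu^2}$.
\end{lem}

\begin{proof}
For complex $u$ we have $(\operatorname{Im}\sqrt u)^2=(|u|-\operatorname{Re}u)/2$. With $u=(x+\mathrm i\eta)^2-\mu^2$, the triangle inequality bounds this by $R^2:=\eta^2+\mu^2$. Hence $|\Psi(x+\mathrm i\eta)|\le e^{TR}$. Put $b=T^2/(1+T^2)$. Then $TR\le(1+T^2)/2+bR^2/2$, and so
\[
|\psi(x)|\le e^{(1+T^2+\mu^2)/2}\,\E e^{b\eta^2/2}=\sqrt V.
\]
The function $\psi$ is real because $\Psi(\bar u)=\overline{\Psi(u)}$ and $\eta$ is symmetric. Finally, the law of $\xi+\mathrm i\eta$ is rotation invariant. The mean value property of entire functions then gives $\E\Psi(t+\xi+\mathrm i\eta)=\Psi(t)$.
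\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:stat}}

Let $\supp(\theta)=U(J)$ with $|J|\le s$. By Assumption~\ref{sep}, $J=J(\theta)$. Take any $J'\ne J$ with $|J'|\le s$, and add the groups of $J'\setminus J$ to $J$ one at a time. Each of the first $\lfloor s/2\rfloor+1$ of them is added to at most $3s/2$ others, so it brings at least $D$ new predictors. Thus $|U(J')\setminus U(J)|\ge D|J'\setminus J|/2$. By symmetry,
\[
|U(J)\,\triangle\,U(J')|\ge D\,|J\triangle J'|/2.
\]
By Markov's inequality and Lemma~\ref{lem:score}, $J'$ scores at least as high as $J$ with probability at most $\exp(-I(\mu)|U(J)\triangle U(J')|)$. At most $M^j$ sets $J'$ have $|J\triangle J'|=j$. The error probability is therefore at most $\sum_{j\ge1}(Me^{-DI(\mu)/2})^j$, which is at most $\delta$ if we take $C_0=2/c_0$.

For the converse, take $M$ groups that share $B-D$ predictors and have $D$ further predictors each. Choose one group uniformly at random, and give its predictors independent values $\pm\mu$. With $Q$ as in the proof of Lemma~\ref{lem:score}, convexity gives ${\rm KL}(Q\,\|\,N(0,1))\le\mu^2/2$. Comparison with the chi-squared divergence gives ${\rm KL}(Q\,\|\,N(0,1))\le\log\cosh(\mu^2)\le\mu^4/2$. So the mutual information between the chosen group and $z$ is at most $\frac12D\min(\mu^2,\mu^4)$. Fano's inequality completes the proof. \qed

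\subsubsection{Proof of Theorem~\ref{thm:poly}}

Let $W_g=\sum_{i\in g}\psi(z_i)$. By Lemma~\ref{lem:kernel}, $\E W_g=\sum_{i\in g}\Psi(\theta_i)$. If $g$ is active, this is at most $B$. If $g$ is inactive, it is at least $D\cosh(\mu T)-B\ge3B$, because $\cosh(\mu T)\ge4B/D$. So an error at $g$ requires a deviation of at least $B$ in a specified direction. By Hoeffding's inequality, this has probability at most $\exp(-B/(2V))$. A union bound gives~\eqref{bound1}.

Next, let $N_g=\#\{i\in g:|z_i|\le1\}$. If $g$ is active, then $\E N_g\le Be^{-(\mu-1)^2/2}\le D/8$. Hence
\[
\Prob(N_g>D/3)\le e^{-D/3}\E e^{N_g}\le e^{-D/3+(e-1)D/8}\le e^{-D/12}.
\]
If $g$ is inactive, then $\E N_g\ge2D/3$, and the Chernoff bound gives $\Prob(N_g\le D/3)\le e^{-D/12}$. A union bound gives~\eqref{bound2}. \qed

\subsubsection{Proof of Proposition~\ref{prop:back}}

Let $U$ be a union of groups. Call $U'$ a {\em child} of $U$ if it is maximal among the unions of groups strictly contained in $U$, where we allow the empty union. For $i\in U$, let $U^{-i}$ be the union of all groups inside $U\setminus\{i\}$. The children of $U$ are the maximal sets among the $U^{-i}$. So there are at most $|U|$ of them, and they can be listed in polynomial time. By hypothesis, each child has $|U\setminus U'|\ge D$.

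Suppose that $S=\supp(\theta)\subseteq U$. For a child $U'$, the set $U'\cup S$ is a union of groups, so by maximality it equals $U'$ or $U$. Hence $U\setminus U'$ is either disjoint from $S$ or contained in $S$. The first case occurs for some child if and only if $U\ne S$.

Start from $U=\{1,\dots,p\}$. Move to the first child with $\sum_{i\in U\setminus U'}w(z_i)<0$, and repeat. When there is no such child, return the groups contained in $U$. If every test correctly decides between the two cases, the procedure follows a nonrandom path and stops at $S$. That path involves at most $p^2$ tests, and by Lemma~\ref{lem:score} each is wrong with probability at most $e^{-DI(\mu)}\le(\delta/p)^2$. \qed

\subsection{Asymptotic Results}
\label{app:asym}

\subsubsection{Auxiliary Lemmas}

For a finite signed measure $\omega$, write $\widehat\omega(u)=\int e^{\mathrm iut}\,d\omega(t)$. Let $E_\mu=\{t\in\mathbb R:|t|\ge\mu\}$.

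\begin{lem}
\label{lem:gap}
For all $\mu,T>0$, there is a signed measure $\omega$ on $E_\mu$, of total variation norm one, such that $\widehat\omega(u)=1/\cosh(\mu T)$ for all $|u|\le T$.
\end{lem}

\begin{proof}
Put $t_j=\sqrt{\mu^2+(\pi j/T)^2}$ for $j\in\mathbb Z$. Fix $|u|\le T$, and consider the meromorphic function
\[
H(v)=\frac{\cos\bigl(u\sqrt{v^2+\mu^2}\bigr)}{(v^2+\mu^2)\sin(Tv)}.
\]
The identity used in Lemma~\ref{lem:kernel} gives $|\operatorname{Im}\sqrt{v^2+\mu^2}|\le|\operatorname{Im}v|$. On the square with vertices $(\pm1\pm\mathrm i)(j+\frac12)\pi/T$, the modulus $|\sin(Tv)|$ is at least a fixed multiple of $e^{T|\operatorname{Im}v|}$. So $H(v)=O(|v|^{-2})$ on these squares, and the residues of $H$ sum to zero.

The residue at $\pi j/T$ is $(-1)^j\cos(ut_j)/(Tt_j^2)$. The residue at each of $\pm\mathrm i\mu$ is $-1/(2\mu\sinh(\mu T))$. Therefore
\[
\sum_{j\in\mathbb Z}\frac{(-1)^j\cos(ut_j)}{t_j^2}=\frac{T}{\mu\sinh(\mu T)} .
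\]
The partial fraction expansion of $\coth$ gives $\sum_jt_j^{-2}=(T/\mu)\coth(\mu T)$. Hence we may take
\[
\omega=\frac{\mu\tanh(\mu T)}{T}\sum_{j\in\mathbb Z}\frac{(-1)^j}{t_j^2}\cdot\frac{\delta_{t_j}+\delta_{-t_j}}2 .\qedhere
\]
\end{proof}

Say that a probability measure $\nu$ on $E_\mu$ {\em hides a fraction $F_0$ with error $\Delta$} if the following holds. For every $F\in[0,F_0]$, there is a probability measure $\nu_F$ on $E_\mu$ with
\begin{align}
\label{hide}
\chi^2\bigl(\nu_F*\varphi\ \big\|\ (1-F)\,\nu*\varphi+F\varphi\bigr)\le\Delta .
\end{align}
Here $\chi^2(f_1\|f_2)=\int(f_1-f_2)^2/f_2$.

\begin{lem}
\label{lem:hide}
\begin{enumerate}
\item[(i)] Let $T\ge2$ and $q=1/\cosh(\mu T)$. For a universal constant $C$, some $\nu$ hides a fraction $q$ with error
\[
\frac{CT}{1-q}\exp\Bigl(\frac{(\mu+1)^2}2-(T-1)^2\Bigr).
\]
\item[(ii)] The uniform law on $\{-\mu,\mu\}$ hides any fraction $F_0\le1/2$ with error $2F_0^2e^{\mu^2/2}$.
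\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $\omega$ from Lemma~\ref{lem:gap}, and put $d\tau(t)=\frac{\sin t}{t}\,d\omega(t)$. Then $\widehat\tau(u)=\frac12\int_{u-1}^{u+1}\widehat\omega$. So $\widehat\tau=q$ on $[-(T-1),T-1]$, and $|\widehat\tau|,|\widehat\tau'|\le1$ everywhere. In particular, $\tau$ has total mass $q$. Its total variation norm is at most one, so its negative part $\tau_-$ has mass at most $(1-q)/2$.

Let $\kappa$ be the probability measure with density $\frac12(1+|t|-\mu)^{-2}$ on $E_\mu$. Define
\[
\nu=\frac{\tau_-}{1-q}+\Bigl(1-\frac{\tau_-(E_\mu)}{1-q}\Bigr)\kappa,\qquad \nu_F=(1-F)\nu+\frac Fq\,\tau .
\]
Both have total mass one, and $\nu\ge\kappa/2$. For $F\le q$ we have $(1-F)/(1-q)\ge1\ge F/q$, so $\nu_F$ is nonnegative.

The two densities in~\eqref{hide} differ by $(F/q)h$, where $h=(\tau-q\delta_0)*\varphi$. The transform $\widehat h(u)=(\widehat\tau(u)-q)e^{-u^2/2}$ vanishes for $|u|\le T-1$. By Plancherel's theorem,
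\begin{align*}
\int(1+x^2)h(x)^2\,dx&=\frac1{2\pi}\int\bigl(|\widehat h|^2+|\widehat h'|^2\bigr)\\
&\le\frac1{2\pi}\int_{|u|>T-1}\bigl(4+(1+2|u|)^2\bigr)e^{-u^2}du\ \le\ C'Te^{-(T-1)^2}.
\end{align*}
To bound the denominator, let $x\geq0$ and restrict the integral defining $\kappa*\varphi(x)$ to the unit interval starting at $\max(x,\mu)$. By symmetry this gives, for all real $x$,
\[
\kappa*\varphi(x)\ge\frac{\varphi(\mu+1)}{2(2+|x|)^2}\ge\frac{\varphi(\mu+1)}{10(1+x^2)} .
\]
The second density in~\eqref{hide} is at least $\frac12(1-q)\,\kappa*\varphi$. Combining these bounds proves (i).

(ii) Take $\nu_F=\nu$. Since $\nu*\varphi\ge e^{-\mu^2/2}\varphi$, the divergence is at most
\[
\frac{F^2}{1-F}\int\frac{(\varphi-\nu*\varphi)^2}{\nu*\varphi}\le2F^2\int\frac{\varphi^2}{\nu*\varphi}\le2F^2e^{\mu^2/2}.\qedhere
\]
\end{proof}

The last lemma turns an arbitrary predicate into a disjunction with one-sided noise. It is convenient to use a hidden string of length $N+1$. Write $[N]=\{1,\dots,N\}$.

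\begin{lem}
\label{lem:pre}
For every nonconstant predicate $P$, there are an integer $k$, a constant $c\in(0,1)$, a symbol $a\in\{0,1\}$ and an efficient randomized procedure with the following property. Let $N$ be large, let $x\in\{0,1\}^{N+1}$, and put $A=\{v\in[N]:x_v=a\}$. Suppose that
\begin{align}
\label{typical}
x_{N+1}=0,\qquad 0.4N\le|A|\le0.6N.
\end{align}
The procedure, which does not know $x$, accepts a sample with probability at least $c/N$. It turns an accepted sample into a pair $(H,Y)$, where $H$ is a uniformly random $k$-subset of $[N]$ and $Y\in\{0,1\}$. Moreover, $\Prob(Y=1)\ge c$, and
\[
\Prob(Y=1\mid H)=f(|H\cap A|),\qquad f(0)=0,\qquad f(j)\ge c\quad(1\le j\le k).
\]
\end{lem}

\begin{proof}
Let $Y=1$ if the sample's bit differs from $P(0,\dots,0)$. Among the input patterns giving $Y=1$, let $u_1\ge1$ be the least number of ones, and let $u_0$ be the least number of zeros.

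If $u_0\ne u_1$, accept the samples that avoid the index $N+1$. If $u_0=u_1$, accept the samples that contain it, and delete it from the tuple. In this second case every pattern giving $Y=1$ has a zero, and $x_{N+1}=0$. So the deletion lowers $u_0$ by one and leaves $u_1$ unchanged. In both cases we now forget the order of the tuple. We are left with a uniformly random subset of $[N]$ of fixed size, and with $u_0\ne u_1$.

Choose $a$ so that $u_a>u_{1-a}$. Delete $u_a-1$ elements of the subset at random, leaving $k_1\ge1$ elements. Then add $k_1$ elements drawn at random from outside the remaining set. Call the result $H$, and put $k=2k_1$. The set $H$ is uniformly distributed. The law of $(H,Y)$ is invariant under permutations that preserve $A$, so $\Prob(Y=1\mid H)$ depends only on $|H\cap A|$.

If $Y=1$, there were at least $u_a$ elements of $A$ before the deletion, so at least one survives. Thus $f(0)=0$. By~\eqref{typical}, each of the following two events has probability bounded away from zero:
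\begin{itemize}
\item $Y=1$ and exactly one element of $A$ survives the deletion;
\item $Y=1$ and all $k_1$ survivors lie in $A$. This is possible because $u_{1-a}\le u_a-1$.
\end{itemize}
The number of added elements that lie in $A$ takes each value $0,\dots,k_1$ with conditional probability bounded away from zero. Hence $\Prob(Y=1,\ |H\cap A|=j)$ is bounded away from zero for each $1\le j\le k$, and the lemma follows.
\end{proof}

\subsubsection{The Reduction}
\label{app:red}

Theorems~\ref{thm:hard} and~\ref{thm:random} share one construction. Fix an integer $m\ge2$, and let $P$ be the predicate given by Assumption~\ref{owf} for $r=m+4$. It is nonconstant, since otherwise every string would be consistent with the samples. Take $k$, $c$ and $a$ from Lemma~\ref{lem:pre}. A uniform $x\in\{0,1\}^{N+1}$ satisfies~\eqref{typical} with probability $1/2-o(1)$. We fix such an $x$, and all estimates below are uniform in it.

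The construction takes an integer $p\le(N+1)^{m+1}$, a number $\alpha\in(0,1]$ and a probability measure $\nu$ on $E_\mu$. Generate pairs $(H,Y)$ by Lemma~\ref{lem:pre}. Keep every pair with $Y=1$, and keep each pair with $Y=0$ with probability $\alpha$. Stop when $p$ pairs $(H_i,Y_i)$ have been kept. Define $M=N$ groups, and independently drawn data, by
\[
g_v=\{i:v\in H_i\},\qquad z_i\sim\begin{cases}\nu*\varphi&\text{if }Y_i=1,\\ \varphi&\text{if }Y_i=0.\end{cases}
\]
Put $s=\lfloor0.6N\rfloor$ and $S=\bigcup_{v\in A}g_v$. Every predictor lies in exactly $k$ groups.

\medskip\noindent{\em Step 1: the groups are admissible.} Suppose that
\begin{align}
\label{sizes}
B\ge\frac{2kp}{cN},\qquad N^{3/2}\le D\le\frac{\alpha kp}{2\cdot40^k\,N}.
\end{align}
The sets $H_i$ are i.i.d. Their density with respect to the uniform law is $(f+\alpha(1-f))/Z$, where $c\le Z\le1$. So this density lies in $[\alpha,1/c]$. Hence $\E|g_v|\le kp/(cN)\le B/2$. By the Chernoff bound, all groups have size at most $B$ except with probability $Ne^{-B/6}$.

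Now fix $v$ and at most $3s/2\le0.9N$ other indices. Let $R$ be the set of remaining indices other than $v$, so that $|R|\ge N/20$ for large $N$. The number of $i$ with $v\in H_i\subseteq R\cup\{v\}$ is binomial, with mean at least
\[
p\alpha\binom{|R|}{k-1}\Big/\binom Nk\ \ge\ \frac{\alpha kp}{40^kN}\ \ge\ 2D.
\]
This number is less than $D$ with probability at most $e^{-D/4}$. There are at most $N2^N$ choices of $(v,R)$. So Assumption~\ref{sep} holds with probability $1-o(1)$. On that event, the groups contained in $S$ are exactly the $g_v$ with $v\in A$.

\medskip\noindent{\em Step 2: the data nearly follow the model.} Condition on $H_1,\dots,H_p$. The $z_i$ are then independent, with densities $(1-F_i)\,\nu*\varphi+F_i\varphi$, where
\[
F_i=\frac{\alpha(1-f_i)}{f_i+\alpha(1-f_i)},\qquad f_i=f(|H_i\cap A|).
\]
For $i\notin S$ we have $F_i=1$, so $z_i$ is exactly standard normal. For $i\in S$ we have $F_i\le\min(\alpha/c,\,1-c)$. Suppose that
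\begin{align}
\label{hidden}
\nu\text{ hides a fraction }\min(\alpha/c,\,1-c)\text{ with error }\Delta,\qquad p\Delta\to0.
\end{align}
Draw $\theta_i\sim\nu_{F_i}$ independently for $i\in S$, and put $\theta_i=0$ otherwise. Then $\theta\in\Theta(\G,s,\mu)$ and $\supp(\theta)=S$. The chi-squared divergence of the law of $\theta+\xi$ from the law of $z$ is at most $e^{p\Delta}-1$. So the two laws are at total variation distance $o(1)$. The measures $\nu_{F_i}$ depend on $x$, but they appear only in the analysis.

\medskip\noindent{\em Step 3: an advantage inverts the function.} List the groups in a uniformly random order, and run a polynomial time selector on $(\G,z)$. By symmetry, $\Prob(g_v\in\widehat J)$ takes one value $\pi_1$ for all $v\in A$, and one value $\pi_0$ for all $v\notin A$. Under~\eqref{sizes} and~\eqref{hidden}, Steps 1 and 2 give
\[
\pi_1-\pi_0\ge\E\Adv(\G)-o(1).
\]
Suppose that $\E\Adv(\G)\ge\delta>0$ for infinitely many $N$. Repeat the whole experiment $N$ times with fresh samples, and count how often each index is selected. By Hoeffding's inequality, with probability $1-o(1)$ every index in $A$ has a larger count than every index outside $A$. Then $A$ is an initial segment of the indices sorted by decreasing count. Each of the $N+1$ initial segments determines a candidate string, and one of these is $x$. We check them all against the samples, and return a consistent one.

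This uses $Np=O(N^{m+2})$ kept pairs, and each sample is kept with probability at least $c^2/N$. So $(N+1)^{m+4}$ samples suffice with probability $1-o(1)$.

It remains to check that the inverter is a circuit of polynomial size. For each predictor we can draw one value from $\varphi$ and one from $\nu*\varphi$ in advance, independently of the samples. In our applications $\nu$ comes from Lemma~\ref{lem:hide}, with $\mu=O(\sqrt{\log N})$ and with $q$ bounded away from one. Since $\int|t|\,d|\tau|\le1$, we have $\nu(|t|>\mu+u)=O(1/u)$. So with probability $1-o(1)$ all of these values are polynomially bounded. By averaging, their roundings and all other coin flips can be fixed in the circuit, along with $B$, $D$ and $\mu$.

The circuit succeeds with probability at least $1/2-o(1)$ for infinitely many $N$, which contradicts Assumption~\ref{owf}. We conclude that
\begin{align}
\label{conclusion}
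\eqref{sizes}\text{ and }\eqref{hidden}\text{ imply }\limsup_{N\to\infty}\E\Adv(\G)\le0.
\end{align}

\subsubsection{Proof of Theorem~\ref{thm:hard}}

Take $m=\lceil4/\varepsilon\rceil$, and put $K_1=8\cdot40^k/c^2$. Choose $K\ge4K_1$ so large that $L\ge\log K$ implies
\[
L-\log K_1\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,L.
\]
Suppose the theorem fails. Then there is a $\delta>0$ such that, for infinitely many $B$, every admissible collection has $\Adv(\G)\ge\delta$. Pass to a subsequence on which the values $N=\lfloor B^{1/m}\rfloor$ are distinct. Apply the reduction with
\[
p=\Bigl\lfloor\frac{cNB}{2k}\Bigr\rfloor,\qquad F_0=\frac{K_1D}{B}\le\frac14,\qquad \alpha=cF_0.
\]
Then $M=N\le B^{\varepsilon/4}$ and $p\le NB\le B^{1+\varepsilon/4}$. Also $D\ge N^4$, and $p\ge cNB/(4k)$ for large $B$. So~\eqref{sizes} holds. To verify~\eqref{hidden}, it suffices to hide a fraction $F_0$ with error $B^{-1-\varepsilon+o(1)}$. There are two cases.
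\begin{itemize}
\item Suppose that $L\ge(1+\varepsilon)\mu\sqrt{\ell+\mu^2/2}$. Since $L\le\ell$, we have $\mu\le\sqrt\ell$. Put $T=\log(1/F_0)/\mu$. Then $F_0\le1/\cosh(\mu T)\le2F_0\le1/2$. By the choice of $K$,
\[
T=\frac{L-\log K_1}{\mu}\ge T_0:=\sqrt{(1+\varepsilon)(\ell+\mu^2/2)} .
\]
The function $Te^{-(T-1)^2}$ decreases on $[2,\infty)$. So Lemma~\ref{lem:hide}(i) gives an error of at most
\[
2CT_0\exp\Bigl(\frac{(\mu+1)^2}2-(T_0-1)^2\Bigr)\le\exp\bigl(-(1+\varepsilon)\ell+O(\sqrt\ell)\bigr).
\]
\item Suppose that $L\ge(1+\varepsilon)(\ell/2+\mu^2/4)$. Then Lemma~\ref{lem:hide}(ii) gives an error of at most
\[
2K_1^2e^{-2L+\mu^2/2}\le2K_1^2B^{-1-\varepsilon}.
\]
\end{itemize}
By Step 1, $\G$ is admissible with probability $1-o(1)$. Hence $\E\Adv(\G)\ge\delta-o(1)$, which contradicts~\eqref{conclusion}. \qed

\subsubsection{Proof of Corollary~\ref{cor}}

We may run the selectors with any $\mu'\le\mu$ in place of $\mu$. Since $M\le B$, the bound~\eqref{bound1} tends to zero whenever $\limsup(T^2+\mu'^2)/\ell<1$. Since $L\to\infty$, we have $T=(1+o(1))L/\mu'$.

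For (i), first suppose $L\le0.48\,\ell$. Run $\widehat J_1$ with $\mu'=\sqrt2\,\mu_c$. Then
\[
T^2+\mu'^2=(\tfrac12+o(1))\ell+2L^2/\ell\le(0.97+o(1))\ell .
\]
If instead $L>0.48\,\ell$, then $\mu\ge2.1\sqrt{0.48\,L}\ge1.02\sqrt{2L}$. For large $B$ this exceeds $1+\sqrt{2\log(8B/D)}$, so~\eqref{bound2} applies and tends to zero. If $L=o(\ell)$, run $\widehat J_1$ with $\mu'=(1+\varepsilon)\mu_c$. Then $(T^2+\mu'^2)/\ell\to(1+\varepsilon)^{-2}$. In each case the claim follows from Section~\ref{sec:method}.

For (ii), $\mu\le0.8\,\mu_c$ implies $\mu^2\le0.64\,\ell$. Hence $\mu\sqrt{\ell+\mu^2/2}\le0.92\,L$, and Theorem~\ref{thm:hard} applies with parameter $\min(\varepsilon,0.08)$. If $L=o(\ell)$ and $\mu\le(1-\varepsilon)\mu_c$, then $\mu\sqrt{\ell+\mu^2/2}\le(1-\varepsilon+o(1))L$, and the theorem applies with parameter $\varepsilon$. An estimator that finds the support with probability at least $2/3$ would give $\Adv(\G)\ge1/3$, a contradiction. \qed

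\subsubsection{Proof of Theorem~\ref{thm:random}}

Apply the reduction with $N=M$, $p=M^{m+1}$ and $\alpha=1$. No pair is discarded, so the $H_i$ are independent uniform $k$-subsets. Thus $\G$ has exactly the law in the theorem, whatever $x$ is. For large $M$, condition~\eqref{sizes} holds with
\[
B=\lceil2kM^m/c\rceil,\qquad D=\lfloor kM^m/(2\cdot40^k)\rfloor .
\]
So with probability $1-o(1)$, Assumption~\ref{sep} holds with $D\asymp B\asymp p/M$.

Part (i) now follows from Theorem~\ref{thm:stat} with $\delta=1/M$. For part (ii), run $\widehat J_1$ with $\mu'=2\log(8B/D)/\sqrt{\log B}$, which is of order $1/\sqrt{\log p}$. Then $T^2=\frac14\log B$, and~\eqref{bound1} tends to zero.

For part (iii), put $T=2\sqrt{\log p}$, and define $c_1$ by $\cosh(2c_1)=1/(1-c)$. Apply Lemma~\ref{lem:hide}(i) with $c_1/\sqrt{\log p}$ in place of $\mu$. The resulting measures are supported on $E_\mu$ for every $\mu\le c_1/\sqrt{\log p}$. The measure $\nu$ hides a fraction $1-c$ with error $p^{-4+o(1)}$. So~\eqref{hidden} holds, and~\eqref{conclusion} gives the claim. \qed

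\end{document}
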